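# A Short Proof of Convergence for Stochastic Gradient Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Gradient Coding (SGC), due to Bitar, Wootters and El Rouayheb, protects distributed gradient descent from random stragglers by storing each data point on $d$ workers on average. Their main theorem treats the $\ell_2$ loss. It bounds the expected squared error after $T$ rounds by $\varepsilon^2$ times its initial value, plus a term of order $1/(dT)$. As printed, the theorem is false, because it omits the condition number $\kappa$ of the problem. We give a short, self-contained proof of the corrected theorem. When $\kappa\le 4/3$ and $\varepsilon\le 1/e$, it gives exactly the printed statement, with the same step size and constants. For larger $\kappa$, the number of rounds gains a factor of order $\kappa$ and the second term gains a factor of order $\kappa^2$. We show that both factors are necessary. The proof uses one variance identity, Pythagoras' theorem and a scalar recursion.

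## I. Introduction

A master has a data matrix $X\in\mathbb R^{m\times\ell}$ with rows $x_i$, and a vector of labels $y\in\mathbb R^m$. With the help of $n$ workers, it wants to minimize a loss
$$\mathcal L(\beta)=\sum_{i=1}^m\mathcal L_i(\beta),$$
where $\mathcal L_i$ depends only on $(x_i,y_i)$. In every round some workers, called *stragglers*, fail to answer. Stochastic Gradient Coding [1] stores each row on several workers and takes a gradient step using whichever answers arrive.

The main result of [1] is its Theorem 3, which quantifies the benefit of this redundancy for the $\ell_2$ loss. Its proof writes the update in terms of random diagonal matrices, expands the squared error into five terms, and handles them one at a time. In this paper we show that one scalar estimate can replace that computation. We also correct the statement, which cannot be proved as it stands.

### A. Contributions

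- We give a three-step proof of the $\ell_2$ convergence bound for every data matrix (Theorem 2). For well-conditioned data it yields the printed bound (Corollary 3), without the extra factor $2$ that appears at the end of the derivation in [1].
- We show by a two-dimensional example that the printed theorem fails in general, and that our dependence on $\kappa$ has the right order (Proposition 4).
- The same method proves the second theorem of [1], on strongly convex losses, in a few lines and with a smaller constant (Theorem 5).

### B. Relationship to previous work

We know of no argument for this bound on SGC other than the one in [1]. The shortest alternative we know would specialize a general analysis of stochastic gradient descent (SGD), such as [2] or [3].

For finite sums, these analyses share a step with [1]: they split the stochastic gradient into its value at the optimum and a remainder. This leaves two second moments to estimate and a cross term, which costs a factor $2$. For step sizes that are first constant and then decay, [2] and [3] also analyze the two phases separately.

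We do not split the gradient. Its variance is controlled by the *current* residual, and the residual splits orthogonally, so no cross term appears. One inequality then covers both phases of the step size. The individual ingredients are standard, and we credit them in Section VII.

### C. Organization

Sections II and III recall the model and the algorithm. Section IV summarizes the results and Section V states them precisely. Section VI contains the proofs, and Section VII discusses related work.

## II. Setup

### A. Probabilistic model of stragglers

Each worker straggles with probability $p<1$, independently across workers and rounds. We write
$$q=\frac{p}{1-p}.$$

### B. Computational model

Row $i$ is stored on $d_i$ distinct workers, and this assignment never changes. The *redundancy* is $d=\frac1m\sum_i d_i$. In each round the master broadcasts one vector, and every non-straggler returns one vector.

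Throughout, $\|\cdot\|$ denotes the Euclidean or spectral norm, and logarithms are natural.

## III. Stochastic gradient coding

**Definition 1** ([1])**.** An assignment is *pair-wise balanced* if any two distinct rows $i,i'$ are stored together on exactly $d_id_{i'}/n$ workers.

SGC has two stages.

- **Distribution stage.** The master fixes a pair-wise balanced assignment. Let $S_j$ be the set of rows stored on worker $j$.
- **Computation stage.** Given $\beta$, put $g_i=\nabla\mathcal L_i(\beta)$ and $g=\sum_i g_i$. Worker $j$ computes $f_j=\sum_{i\in S_j}g_i/d_i$. The master forms
$$\hat g(\beta)=\sum_{j=1}^n\xi_jf_j,$$
where $\xi_j=0$ if worker $j$ straggles and $\xi_j=1/(1-p)$ otherwise. Starting from $\beta_0$, the iterates are
$$\beta_t=\beta_{t-1}-\gamma_t\,\hat g(\beta_{t-1}),\qquad t=1,\dots,T.$$

## IV. Summary of the main results

**Theorem 1** (Informal; see Theorem 2)**.** *Take the $\ell_2$ loss, with $d_i$ proportional to $\|x_i\|^2$ and $n,d\ge 8q$. For $T\gtrsim\kappa\log(1/\varepsilon)$ and suitable step sizes,*
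$$\mathbb E\|\beta_T-\beta^*\|^2\le\varepsilon^2\|\beta_0-\beta^*\|^2+O\!\left(\frac{q\,\kappa^2\log^2(1/\varepsilon)}{dT}\right)\frac{\|X\beta^*-y\|^2}{\|X^\top X\|}.$$

The idea is as follows. The workers are independent, so their variances add. By pair-wise balance, the total is at most $\frac qn\|g\|^2+q\sum_i\|g_i\|^2/d_i$. When $d_i$ is proportional to $\|x_i\|^2$, the last sum is a multiple of the loss itself. The part of the loss above its minimum is absorbed by the descent step, and the minimum produces the $1/(dT)$ term.

## V. Theoretical results

### A. Special case: $\ell_2$ loss function

Let $\mathcal L_i(\beta)=\frac12(\langle x_i,\beta\rangle-y_i)^2$, with $X\ne0$. Let $\beta^*$ be the minimizer of $\mathcal L$, or the minimizer nearest to $\beta_0$ if there are several. Put $r=X\beta^*-y$, and define
$$L=\|X^\top X\|,\qquad \kappa=\frac{L}{\lambda^+_{\min}},\qquad \mu=\frac{\|X\|_F^2}{mL},\qquad V=\frac{q\mu}{d}\cdot\frac{\|r\|^2}{L},$$
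where $\lambda^+_{\min}$ is the smallest nonzero eigenvalue of $X^\top X$. As in [1], the degrees $d_i\le n$ are integers proportional to $\|x_i\|^2$. Since their average is $d$,
$$d_i=\frac{d}{\mu L}\,\|x_i\|^2. \tag{1}$$
A zero row has zero gradient and is stored nowhere, so we omit it from sums involving $1/d_i$.

**The printed statement.** Write $a=\log(1/\varepsilon^2)$. Theorem 3 of [1] assumes
$$n\ge8q,\qquad d\ge8\mu q,\qquad T\ge2a,\qquad \gamma_t=\frac1L\min\Big\{\frac12,\frac at\Big\}, \tag{2}$$
and asserts that
$$\mathbb E\|\beta_T-\beta^*\|^2\le\varepsilon^2\|\beta_0-\beta^*\|^2+\frac{a^2V}{T}. \tag{3}$$

Where the notation of [1] is inconsistent, we follow the calculation in its proof. Thus the loss carries the factor $\frac12$, the degrees are given by (1), the steps are indexed from $1$ to $T$, and the quantity written $\|\tilde r\|^2$ there is $\|r\|^2/L$.

**Theorem 2.** *Run SGC on the $\ell_2$ loss with degrees (1), and assume that*
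$$\tau:=\frac qn+\frac{q\mu}{d}\le\frac13 .$$
*Choose $\varepsilon\in(0,1)$, a real number $k\ge\frac34\kappa$, and an integer $T\ge2ka$, where $a=\log(1/\varepsilon^2)$. Let $\gamma_t=\eta_t/L$, where either*

*(i) $\eta_t=\min\{\frac12,\frac{ka}{t}\}$ and $\varepsilon\le1/e$, or*

*(ii) $\eta_t=\frac{ka}{T}$ for all $t$.*

*Then*
$$\mathbb E\|\beta_T-\beta^*\|^2\le\varepsilon^2\|\beta_0-\beta^*\|^2+\frac{k^2a^2V}{T}.$$
*If $r=0$, the condition $\varepsilon\le 1/e$ in (i) can be dropped.*

The hypotheses (2) give $\tau\le\frac14$, and the choice $k=1$ recovers the printed statement.

**Corollary 3.** *Under (2), the bound (3) holds if $\kappa\le4/3$ and $a\ge2$. If $\kappa=1$, it holds for all $a\ge1.1$.*

### B. Why the statement must change

The proof in [1] bounds $\|(I-\gamma_tX^\top X)e\|^2$ from above by $(1-\gamma_tL)^2\|e\|^2$. For the step sizes in (2), this inequality goes the other way. The next result shows that the error affects the statement as well as the proof.

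**Proposition 4.** *Fix $p\in(0,1)$, $\varepsilon\in(0,1)$ and an integer $\kappa\ge1$. Each of the following holds for some instance with $\ell=2$, condition number $\kappa$, degrees (1), $n\ge8q$ and $d\ge8\mu q$.*

*(a) We have $r=0$, and for all deterministic steps $0\le\gamma_t\le\frac1{2L}$ and all $T<\kappa a/2$,*
$$\mathbb E\|\beta_T-\beta^*\|^2>\varepsilon^2\|\beta_0-\beta^*\|^2 .$$

*(b) We have $V>0$, and for every $T\ge1$ there is a $\beta_0$ such that all deterministic step sizes give*
$$\mathbb E\|\beta_T-\beta^*\|^2\ge\frac14\|\beta_0-\beta^*\|^2+\frac{\kappa^2V}{8T}.$$

*(c) If $\kappa=1$ and $a<1$, then with the steps in (2), the bound (3) fails for infinitely many $T$.*

Taking $T=\lceil2a\rceil$ and $\kappa$ large in (a) refutes Theorem 3 and Corollary 4 of [1]. Since $r=0$, this does not depend on how $\tilde r$ is normalized. Part (a) also shows that steps of at most $1/(2L)$ require $T$ of order $\kappa a$.

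Part (b) shows that, for $\varepsilon\le\frac12$, no deterministic schedule avoids the factor $\kappa^2$.

Part (c) shows that the printed schedule needs a restriction on $\varepsilon$ even when $\kappa=1$. For $\kappa=1$ we leave (3) undecided only for $1\le a<1.1$, that is, for $\varepsilon$ between about $0.577$ and $0.607$. In that range, schedule (ii) attains the same bound.

### C. Beyond $\ell_2$ loss function

**Definition 2.** A differentiable function $\mathcal L$ is *$\lambda$-strongly convex* if, for all $\beta,\beta'$,
$$\mathcal L(\beta')\ge\mathcal L(\beta)+\langle\nabla\mathcal L(\beta),\beta'-\beta\rangle+\tfrac\lambda2\|\beta'-\beta\|^2 .$$

**Theorem 5.** *Let $\mathcal L$ be $\lambda$-strongly convex, with minimizer $\beta^*$ over a closed convex set $\mathcal W$. Suppose that $\|\nabla\mathcal L_i\|\le C$ on $\mathcal W$ for all $i$, and that $d_{\min}=\min_id_i\ge1$. Run SGC from $\beta_0\in\mathcal W$ with $\gamma_t=1/(\lambda t)$, projecting onto $\mathcal W$ after every step. Then*
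$$\mathbb E\|\beta_T-\beta^*\|^2\le\frac{G}{\lambda^2T},\qquad\text{where}\quad G=mC^2\Big(\frac q{d_{\min}}+\frac{(m-1)q}{n}+m\Big).$$

Theorem 5 of [1] has $4G$ in place of $G$.

## VI. Proofs

We write $u_t=\mathbb E\|\beta_t-\beta^*\|^2$. The stragglers and the assignment enter the proofs only through the following identity.

**Lemma 6.** *For every fixed $\beta$, we have $\mathbb E\hat g=g$ and*
$$\mathbb E\|\hat g\|^2=\Big(1+\frac qn\Big)\|g\|^2+q\sum_i\Big(\frac1{d_i}-\frac1n\Big)\|g_i\|^2 .$$

*Proof.* The $\xi_j$ are independent, with mean $1$ and variance $q$, and $\sum_jf_j=g$. Hence $\mathbb E\hat g=g$ and $\mathbb E\|\hat g\|^2=\|g\|^2+q\sum_j\|f_j\|^2$. By pair-wise balance,
$$\sum_j\|f_j\|^2=\sum_i\frac{\|g_i\|^2}{d_i}+\frac1n\sum_{i\ne i'}\langle g_i,g_{i'}\rangle,$$
and the last sum equals $\|g\|^2-\sum_i\|g_i\|^2$. ∎

### A. Proof of Theorem 2

**Step 1: the second moment.** Fix $\beta$ and put $e=\beta-\beta^*$. Since $X^\top r=0$, we have $g=X^\top Xe$. Therefore
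$$\langle g,e\rangle=\|Xe\|^2,\qquad \|g\|^2\le L\|Xe\|^2 .$$
Next, $g_i=(\langle x_i,\beta\rangle-y_i)x_i$ and $Xe\perp r$. So (1) and Pythagoras' theorem give
$$\sum_i\frac{\|g_i\|^2}{d_i}\le\frac{\mu L}{d}\|X\beta-y\|^2=\frac{\mu L}{d}\big(\|Xe\|^2+\|r\|^2\big).$$
Dropping the terms $-1/n$ in Lemma 6, we obtain
$$\mathbb E\|\hat g\|^2\le(1+\tau)L\|Xe\|^2+L^2V. \tag{4}$$

**Step 2: one round.** Condition on $\beta=\beta_{t-1}$, which is independent of the stragglers in round $t$. Expanding $\|e-\gamma_t\hat g\|^2$ and using (4) gives
$$\mathbb E\big[\|\beta_t-\beta^*\|^2\,\big|\,\beta_{t-1}\big]\le\|e\|^2-\eta_t\big(2-(1+\tau)\eta_t\big)\frac{\|Xe\|^2}{L}+\eta_t^2V. \tag{5}$$
The initial error and all updates lie in the row space of $X$, so $\|Xe\|^2/L\ge\|e\|^2/\kappa$. Since $\eta_t\le\frac12$ and $\tau\le\frac13$, we also have $2-(1+\tau)\eta_t\ge\frac43\ge\kappa/k$. Hence
$$u_t\le\rho_tu_{t-1}+\eta_t^2V,\qquad\text{where }\rho_t=1-\eta_t/k\in[0,1]. \tag{6}$$

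**Step 3: all rounds.** Iterating (6) gives
$$u_T\le\rho_1\cdots\rho_T\,u_0+V\sum_{t=1}^T\eta_t^2\,\rho_{t+1}\cdots\rho_T .$$
Since $\eta_t\ge\eta_T=ka/T$, the first product is at most $(1-a/T)^T\le e^{-a}=\varepsilon^2$. This settles the case $r=0$. For the sum, we claim that
$$\eta_{t-1}^2\,\rho_t\le\eta_t^2\qquad(2\le t\le T). \tag{7}$$
This is clear if $\eta_{t-1}=\eta_t$. Otherwise we are in case (i), with $a\ge2$, $\eta_t=ka/t$ and $\eta_{t-1}\le ka/(t-1)$. Then
$$\rho_t=1-\frac at\le\Big(1-\frac1t\Big)^2\le\frac{\eta_t^2}{\eta_{t-1}^2}.$$
By repeated use of (7), each of the $T$ summands is at most $\eta_T^2$. The sum is therefore at most $T\eta_T^2=k^2a^2/T$. ∎

### B. Proof of Corollary 3

For $a\ge2$, apply Theorem 2(i) with $k=1$.

Now let $\kappa=1$ and $1.1\le a\le2$. Since $\tau\le\frac14$, inequality (5) gives the recursion (6) with the better factor
$$\rho_t=1-2\eta_t+\tfrac54\eta_t^2\in[0,\,1-\eta_t].$$
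Step 3 applies once we check (7). If $\eta_{t-1}\ne\eta_t$, then $t>2a$, so $t\ge3$ and $\eta_t=a/t$. In that case
$$t^2\big((1-1/t)^2-\rho_t\big)=2(a-1)t+1-\tfrac54a^2\ge6a-5-\tfrac54a^2 .$$
The right side is concave in $a$, and it is positive at $a=1.1$ and at $a=2$. Thus $\rho_t\le(1-1/t)^2$, and (7) follows as before. ∎

### C. Proof of Proposition 4

Let $h\in\{0,1\}$. Take $2\kappa$ rows equal to $(1,0)$ with label $0$, and two rows equal to $(0,1)$ with labels $h$ and $-h$. Then $m=2\kappa+2$ and
$$X^\top X=\operatorname{diag}(2\kappa,2),\qquad L=2\kappa,\qquad \mu=\frac1L,\qquad\beta^*=0,\qquad V=\frac{2qh^2}{dL^2}.$$

Index the workers by the words $w\in\{1,\dots,N\}^m$, and store row $i$ on worker $w$ when $w_i=1$. Then $n=N^m$ and every $d_i$ equals $d=N^{m-1}$. Any two rows share $N^{m-2}=d^2/n$ workers, so the assignment is pair-wise balanced. It satisfies (1) because all rows have norm $1$. Choose $N\ge2$ large enough that $n,d\ge8q$.

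Start from a point whose first coordinate is $0$. This coordinate then remains $0$. At $\beta=(0,z)$ we have $g=(0,2z)$ and $\sum_i\|g_i\|^2=2z^2+2h^2$. Lemma 6 therefore gives
$$\mathbb E\|\hat g\|^2\ge4z^2+(1-1/N)L^2V.$$
Expanding the square as in Step 2, we find that for any deterministic $\eta_t=L\gamma_t$,
$$u_t\ge\Big(1-\frac{\eta_t}{\kappa}\Big)^2u_{t-1}+\Big(1-\frac1N\Big)\eta_t^2V. \tag{8}$$

(a) Take $h=0$ and $u_0=1$. Since $1-x\ge e^{-2x}$ on $[0,\frac12]$, inequality (8) gives
$$u_T\ge\Big(1-\frac1{2\kappa}\Big)^{2T}\ge e^{-2T/\kappa}>e^{-a}=\varepsilon^2 .$$

(b) Take $h=1$, and put $B=\kappa^2V/2$ and $s=\eta_t/\kappa$. If $u_{t-1}>0$, then (8) and Cauchy–Schwarz give
$$u_t\ge(1-s)^2u_{t-1}+s^2B\ge\Big(\frac1{u_{t-1}}+\frac1B\Big)^{-1}.$$
Hence $1/u_T\le1/u_0+T/B$. Choosing $u_0=B/T$ yields
$$u_T\ge \frac{B}{2T}=\frac{u_0}{4}+\frac{\kappa^2V}{8T}.$$

(c) Take $\kappa=h=1$ and $u_0=0$. Put $c=\max\{0,2a-1\}<1$, and enlarge $N$ so that $1-1/N>c$. Suppose that (3) holds for all large $t$, that is, $tu_t\le a^2V$. For large $t$, inequality (8) and the bound $(1-a/t)^2\ge1-2a/t$ give
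$$tu_t-(t-1)u_{t-1}\ge(1-2a)u_{t-1}+\Big(1-\frac1N\Big)\frac{a^2V}{t}\ge a^2V\Big(\frac{1-1/N}{t}-\frac{c}{t-1}\Big).$$
The right side sums to $+\infty$, which contradicts $tu_t\le a^2V$. ∎

### D. Proof of Theorem 5

Let $\beta\in\mathcal W$ and $e=\beta-\beta^*$. Since $\|g\|\le mC$, Lemma 6 gives
$$\mathbb E\|\hat g\|^2\le\Big(1+\frac qn\Big)m^2C^2+qm\Big(\frac1{d_{\min}}-\frac1n\Big)C^2=G.$$
Adding the strong convexity inequalities at $\beta$ and at $\beta^*$ gives $\langle g-\nabla\mathcal L(\beta^*),e\rangle\ge\lambda\|e\|^2$. By optimality, $\langle\nabla\mathcal L(\beta^*),e\rangle\ge0$, so $\langle g,e\rangle\ge\lambda\|e\|^2$.

Projection onto $\mathcal W$ does not increase the distance to $\beta^*$. Hence $u_t\le(1-2/t)u_{t-1}+G/(\lambda t)^2$, and so
$$t^2u_t\le(t-1)^2u_{t-1}+G/\lambda^2 .$$
Summing over $t=1,\dots,T$ completes the proof. ∎

## VII. Related work

*a) Gradient coding.* Gradient coding was introduced by Tandon, Lei, Dimakis and Karampatziakis [4]. The SGC algorithm, pair-wise balance, the degrees (1) and the form of the bound (3) are due to [1]. Glasgow and Wootters [5] prove convergence bounds for a different scheme, in which the decoding coefficients depend on the set of stragglers.

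*b) Second moments for pair-wise balanced schemes.* The covariances behind Lemma 6 already appear in [1]. Worker-by-worker versions of the calculation, for compressed variants of SGC, are given by Li and Skoglund [6] and by Li, Xiao and Skoglund [7]. The strongly convex result in [6] bounds each $\|g_i\|$ by a constant and then applies a lemma of Rakhlin, Shamir and Sridharan [8], as does Theorem 5 of [1]. That route does not give a term proportional to $\|r\|^2/d$.

*c) Stochastic gradient descent.* Weighting rows by their squared norms comes from the randomized Kaczmarz method [9], [10]. For single-row sampling, it is well known that these weights make the second moment a multiple of the loss; see for example [11, Lemma 5.7]. Step 1 carries this fact over to SGC.

Inequality (4) has the form assumed in Stich's analysis [3], and Step 2 is the usual expansion of the squared distance. Inequality (7) is a form of the weighted telescoping argument in [12], [2], [3], and the proof of Theorem 5 uses that argument directly. The resulting estimate $T\eta_T^2$ for the sum in Step 3 is used without justification in [1]. Jiang, Li, Milzarek and Qiu [13] give a general tool for solving recursions such as (6).
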